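# Uniform Posterior Contraction in Multivariate Quantile Regression Using a Dependent Dirichlet Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies conditional geometric quantiles under the Dependent Dirichlet Process (DDP) prior of Bhattacharya and Ghosal (2020). Those authors proved posterior consistency, without a rate, after averaging the conditional distribution over a slowly shrinking window of covariate values. We remove the averaging without changing the prior. If the true location curves have smoothness $\alpha\in(1/2,1]$, the posterior of the conditional quantiles contracts at the rate $n^{-(2\alpha-1)/(4\alpha+2)+o(1)}$, uniformly in the covariate and over compact sets of quantile indices. The exponent is exact for $\alpha<1$. The threshold $1/2$ is also exact: we construct $1/2$-Hölder curves for which uniform consistency fails, even after averaging over windows of length $o(n^{-1/2})$. For $\alpha\le1/2$, windows of length $n^{-\alpha+\epsilon}$ suffice. The results cover responses of every dimension, including one.

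## 1. Introduction

Quantile regression, introduced by Koenker and Bassett (1978), describes how the quantiles of a response change with a covariate. For a vector response, a convenient notion is the geometric quantile of Chaudhuri (1996), which Chakraborty (2003) carried over to regression. For a distribution $P$ on $\mathbb R^k$ with a positive density, put

$$M_P(\theta)=\int(|y-\theta|-|y|)\,dP(y),\qquad R_P(\theta)=\nabla M_P(\theta)=\int\frac{\theta-y}{|\theta-y|}\,dP(y),$$

where $|\cdot|$ is the Euclidean norm. For $|u|<1$, the geometric quantile $Q_P(u)$ minimizes the strictly convex function $M_P(\theta)-\langle u,\theta\rangle$. The rank function $R_P$ is a continuous bijection onto the open unit ball, with inverse $Q_P$; see Koltchinskii (1997).

Bhattacharya and Ghosal (2020) put a DDP mixture prior on the conditional distributions of $Y\in\mathbb R^k$ given $X\in[0,1]$. Their Theorem 1 concerns the quantiles of $Y$ given $|X-x|\le\delta_n$. It gives posterior consistency for fixed $x$ and $u$ when $\delta_n\to0$ slowly enough. It leaves open whether the quantiles of $Y$ given $X=x$ are consistent, what the rate is, and which windows are admissible.

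We answer these questions in terms of the smoothness $\alpha$ of the true location curves. Above $\alpha=1/2$, no window is needed and the posterior contracts uniformly at a polynomial rate. At and below $1/2$, a window is needed for uniform consistency, and we give an explicit one.

Section 2 reviews earlier asymptotic results, and Section 3 specifies the model. The theorems and two supporting lemmas are stated in Section 4. All proofs are in Section 5.

## 2. Overview of Asymptotics for Dependent Dirichlet Processes

The DDP of MacEachern (1999) lets the weights or the atoms of a stick-breaking measure depend on a covariate. Barrientos, Jara and Quintana (2012) described its support. Iturriaga, Sing Long and Jara (2024) proved weak consistency of the joint distribution on general spaces. Pati, Dunson and Tokdar (2013) obtained consistency in the $L_1$ distance integrated over the covariate, including for mixtures with common weights. For covariate-dependent weights, Norets and Pelenis (2014) proved consistency and Norets and Pati (2017) found adaptive rates, again in integrated distances. Such distances do not control a conditional quantile at a given covariate value.

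Uniform rates are known for other priors; see Giné and Nickl (2011) and Castillo (2014). For conditional densities, Norets and Stenborg Petterson (2026) obtain them under a polynomial series prior conditioned on a smoothness ellipsoid, by interpolating between that constraint and an integrated rate. The present prior has no such constraint. We know of no earlier pointwise or uniform result for its unsmoothed quantiles with a continuously distributed covariate.

The difficulty comes from the atoms, which are as rough as Brownian motion. A single such process yields the integrated rate $n^{-1/4}$ at best (van der Vaart and van Zanten, 2008; Castillo, 2008), corresponding to a marginal likelihood ratio of order $e^{-c\sqrt n}$. A spike of fixed height and width $n^{-1/2}$ costs the same order, so that bound cannot exclude it. We obtain a better bound by using many atoms together.

## 3. Multivariate Quantile Regression with the DDP Prior

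The pairs $(X_i,Y_i)$ are i.i.d., and $X_i$ has a density $q$ on $[0,1]$ with $0<q_-\le q\le q_+<\infty$. Let $\phi_\sigma$ be the $\mathrm N_k(0,\sigma^2I_k)$ density. The model is

$$f(y|x)=\sum_{l\ge1}W_l\,\psi_H(y-\xi_l(x)),\qquad \psi_H(y)=\int\phi_\sigma(y-\eta)\,dH(\eta,\sigma).$$

The prior $\Pi$ is the untruncated prior of Bhattacharya and Ghosal (2020). It has three independent parts.

- The $W_l$ are stick-breaking weights formed from i.i.d. $\mathrm{Be}(1,M_1)$ variables.
- The atoms $\xi_l(x)=a_l+c_1x+U_l(x)$ are i.i.d. Here $a_l\sim\mathrm N_k(c_0,\Sigma_0)$ with $\Sigma_0$ positive definite. Independently, the coordinates of $U_l$ are independent centered Ornstein–Uhlenbeck processes with covariance $\gamma e^{-\lambda|x-x'|}$.
- $H$ is a Dirichlet process with precision $M_2$. Under its base measure, $\eta$ is nondegenerate normal and, independently, $\sigma^2$ is inverse gamma.

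The precisions $M_1,M_2$ may be fixed or have independent gamma priors. We write $\Pi_n$ for the posterior.

As in that paper, the true conditional density is

$$f^\star(y|x)=\int\psi_{H^\star}(y-\xi(x))\,dG^\star(\xi),\tag{3.1}$$

where $G^\star$ and $H^\star$ have compact supports in $\mathcal C([0,1];\mathbb R^k)$ and $\mathbb R^k\times(0,\infty)$. Neither measure need be discrete.

**Definition 1.** For $0<\alpha\le1$, the density (3.1) is *$\alpha$-regular* if $\int[\xi]_\alpha^2\,dG^\star(\xi)<\infty$, where

$$[\xi]_\alpha^2=\sup_{0<t<1}t^{-2\alpha}\int_0^{1-t}|\xi(x+t)-\xi(x)|^2\,dx.$$

This holds when $G^\star$ is carried by a Hölder or Sobolev ball of order $\alpha$. For $\alpha>1/2$, the Besov embedding $B^\alpha_{2,\infty}\subset\mathcal C^{\alpha-1/2}$ gives

$$|\xi(x)-\xi(x')|\le C[\xi]_\alpha|x-x'|^{\alpha-1/2}.\tag{3.2}$$

Let $P_x$ have density $f(\cdot|x)$. Let $P_{\delta;x}$ be the corresponding law of $Y$ given $|X-x|\le\delta$, with $P_{0;x}=P_x$. We attach the same subscripts to $M$, $R$ and $Q$, and a star denotes the true value. For $0<\bar u<1$, the loss is

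$$\Delta_\delta(f)=\sup_{x\in[0,1]}\ \sup_{|u|\le\bar u}\,|Q_{\delta;x}(u)-Q^\star_x(u)|.$$

## 4. Posterior Consistency and Contraction Rates

Put

$$\beta=\max\Big\{1-\alpha,\frac1{2\alpha+1}\Big\},\qquad r=\frac{2\alpha-1}{4\alpha+2}.$$

For $\alpha>1/2$ we have $\beta=1/(2\alpha+1)$ and $r=1/2-\beta=\beta(\alpha-1/2)$. The main theorem follows.

**Theorem 1.** *Let $f^\star$ be $\alpha$-regular with $1/2<\alpha\le1$. For every $\bar u<1$ and $\epsilon>0$,*

$$\Pi_n\Big\{\sup_{x\in[0,1]}\sup_{|u|\le\bar u}|Q_x(u)-Q_x^\star(u)|\le n^{-r+\epsilon}\Big\}\to1\quad a.s.$$

*More generally, there is a constant $C$ such that $\Pi_n\{\Delta_{\delta_n}\le n^{-r+\epsilon}+C\delta_n^{\alpha-1/2}\}\to1$ a.s. for every sequence $0\le\delta_n\to0$.*

The prior does not depend on $\alpha$. The next theorem shows that the exponent is the actual worst-case exponent of this posterior.

**Theorem 2.** *Let $1/2<\alpha<1$ and $f^\star(y|x)=\phi_1(y-|x-1/2|^{\alpha-1/2}e_1)$, where $e_1$ is the first coordinate vector. Then $f^\star$ is $\alpha$-regular, and for every $\bar u\in(0,1)$ and $\epsilon>0$,*

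$$\Pi_n\{n^{-r-\epsilon}\le\Delta_0\le n^{-r+\epsilon}\}\to1\quad a.s.$$

For rougher curves, an explicit window suffices, and a window cannot be dispensed with.

**Theorem 3.** *Let $f^\star$ be $\alpha$-regular with $0<\alpha\le1/2$. Suppose that $\delta_n\to0$ and $\delta_n\ge n^{-\alpha+\epsilon}$ for some $\epsilon>0$. Then $\Pi_n\{\Delta_{\delta_n}\le\kappa\}\to1$ a.s. for every $\bar u<1$ and $\kappa>0$.*

**Theorem 4.** *For every $k$, $q$ and choice of hyperparameters, there are $\bar u<1$, $\kappa>0$ and finitely many $1/2$-Hölder curves $\zeta_1,\dots,\zeta_K$ with the following property. If $f^\star(y|x)=K^{-1}\sum_i\phi_1(y-\zeta_i(x))$, then*

$$\Pi_n\{\Delta_{\delta_n}>\kappa\}\to1\quad a.s.$$

*for every sequence $\delta_n\ge0$ with $\sqrt n\,\delta_n\to0$, including $\delta_n=0$.*

Thus the unsmoothed quantiles are uniformly consistent at every $\alpha$-regular truth **if and only if $\alpha>1/2$**. For $\alpha=1/2$, the critical window length is $n^{-1/2+o(1)}$.

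Two lemmas support these results. The first bounds the marginal likelihood ratio

$$Z_n=\int\prod_{i=1}^n\frac{f(Y_i|X_i)}{f^\star(Y_i|X_i)}\,d\Pi(f).$$

**Lemma 1.** *If $f^\star$ is $\alpha$-regular with $0<\alpha\le1$, then for every $\epsilon>0$, almost surely $Z_n\ge\exp(-n^{\beta+\epsilon})$ for all large $n$.*

The second controls the rank functions and their oscillation in $x$.

**Lemma 2.** *Let $f^\star$ be $\alpha$-regular with $1/2<\alpha\le1$, and let $\epsilon>0$. With posterior probability tending to one a.s., for all $x,x'\in[0,1]$ and $|\theta|\le n$,*

$$|R_x(\theta)-R^\star_x(\theta)|\le n^{-r+\epsilon},\tag{4.1}$$

$$|R_x(\theta)-R_{x'}(\theta)|\le n^{-r+\epsilon}(n^\beta|x-x'|)^{1/2}+Cn^{-1/2}.\tag{4.2}$$

**Remark.** The exponent $r$ is not minimax. In Gaussian regression with an $(\alpha-1/2)$-Hölder curve, a kernel estimator has uniform error of order $(\log n/n)^{(2\alpha-1)/(4\alpha)}$, which is smaller than the error in Theorem 2. Arbel, Gayraud and Rousseau (2013) found a similar loss for sieve priors under pointwise risk.

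**Remark.** Bhattacharya and Ghosal (2020) assume neither regularity nor an upper bound on $q$. Theorem 4 shows that some regularity is necessary for Theorem 1. That theorem concerns uniform consistency: we do not settle unsmoothed consistency at one prescribed $x$ when $\alpha\le1/2$. We also do not prove that the exponent $1/6$ at $\alpha=1$ is exact.

## 5. Proofs

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive constants that do not depend on $n$. We write $a\lessapprox b$ if $a\le n^{o(1)}b$ with a deterministic factor. Other notation is local to each proof.

We use the standard testing inequality going back to Schwartz (1965). For any set $B$ of parameters and any test $\varphi$, Fubini's theorem gives

$$\mathrm E^\star\big[\Pi_n(B)\mathbf 1\{Z_n\ge e^{-A}\}\big]\le\mathrm E^\star\varphi+e^A\int_B\mathrm E_f(1-\varphi)\,d\Pi.\tag{5.1}$$

It also holds conditionally on the covariates, in which case $B$ may depend on them.

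### Proof of Lemma 1

Assume $\epsilon<1/2$, and choose $h$ and $N$ as follows.

- If $\alpha>1/2$, take $1/h=\lceil n^\beta\rceil$ and $N=\lceil h^{1-2\alpha}\rceil$.
- If $\alpha\le1/2$, take $1/h=\lceil\sqrt n\rceil$ and $N=\lceil n^{\epsilon/2}\rceil$.

Put $\omega^2=h^{2\alpha}+h/N$. In both cases $n^c\le N\le n$, $n^{1/3}\le1/h\le n$, $n\omega^2\ge cn^{1/3}$, and

$$n\omega^2+N\omega^2/h^2\le Cn^{\beta+\epsilon/2}.\tag{5.2}$$

We shall steer $N$ atoms so that their empirical moments follow prescribed curves with error $\omega$, although each atom fluctuates much more.

*Step 1: reference curves.* Divide $[0,1]$ into cells of length $h$. Let $\xi^h$ interpolate linearly the cell averages of $\xi$, placed at the midpoints, and be constant beyond the extreme midpoints. The definition of $[\xi]_\alpha$ and Jensen's inequality give

$$\|\xi^h-\xi\|_2+h\|(\xi^h)'\|_2\le C[\xi]_\alpha h^\alpha.$$

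Also $\|\xi^h\|_\infty\le C$ and $\|(\xi^h)'\|_\infty\le C/h$ on the support of $G^\star$.

Set

$$s=\ell^{-1/4},\qquad \rho=4\ell^{1/4},\qquad K=[-\rho,\rho]^k,\qquad D=\lceil8\ell/\log\ell\rceil.$$

Let $\theta(x)=\xi^h(x)+sZ$, where $\xi\sim G^\star$ and $Z$ is an independent standard normal vector conditioned on $|Z|_\infty\le3\sqrt\ell$. The unit ball around $\theta(x)$ lies in $K$. Denote the law of $\theta(x)$ by $\mu_x$.

Let $p$ be the vector of nonconstant tensor Legendre polynomials of total degree at most $D$, orthonormal for the uniform distribution on $K$. Its length, and the suprema on $K$ of $p$ and its first two derivatives, are at most $\ell^C$. We claim that, uniformly in $x$,

$$\Gamma(x):=\int\nabla p\,\nabla p^T\,d\mu_x\ge n^{-o(1)}I.\tag{5.3}$$

For a unit vector $a$, the polynomial $a^Tp$ has mean zero and mean square one on $K$. Hence one of its partial derivatives, say $\pi$, satisfies $\sup_K|\pi|\ge1/(2k\rho)$.

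A univariate polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(2t)^D$ on $[-t,t]$ for $t\ge1$, by Chebyshev's extremal inequality. Applying this on lines through the origin, with $K_0=K/\log\ell$, gives

$$\sup_{K_0}|\pi|\ge(2\log\ell)^{-D}/(2k\rho)=n^{-o(1)}.$$

By Markov's inequality for derivatives of polynomials, $|\pi|$ exceeds half this supremum on a subset of $K_0$ of volume at least $\ell^{-C}$. The density of $\mu_x$ on $K_0$ is at least $\exp(-C\ell/\log^2\ell)$. This proves (5.3).

Draw independent copies $\theta_1,\dots,\theta_N$ of $\theta$, and put

$$m^0(x)=\frac1N\sum_lp(\theta_l(x))-\mu_xp,\qquad\hat\Gamma(x)=\frac1N\sum_l\nabla p(\theta_l(x))\nabla p(\theta_l(x))^T.$$

Apply Hoeffding's inequality on a grid of mesh $n^{-2}$, and extend to all $x$ by the Lipschitz bound $C/h$. Together with Markov's inequality for the derivatives' norms, this shows that with positive probability

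$$\sup_x|m^0(x)|\lessapprox N^{-1/2},\qquad\sup_x\|\hat\Gamma(x)^{-1}\|\lessapprox1,\qquad\frac1N\sum_l\|\theta_l'\|_2^2\le Ch^{2\alpha-2}.$$

Fix such a realization and set $A_l(x)=\nabla p(\theta_l(x))^T\hat\Gamma(x)^{-1}$. Then

$$\frac1N\sum_l\nabla p(\theta_l)A_l=I,\qquad\frac1N\sum_l\int_0^1\|A_l'\|^2\lessapprox h^{2\alpha-2}.\tag{5.4}$$

The second bound follows from $\|A_l'\|\lessapprox|\theta_l'|+N^{-1}\sum_j|\theta_j'|$.

*Step 2: steering the moments.* Choose $L=n^{o(1)}$ with $L\ge\ell$ that bounds all $\|A_l(x)\|$, as well as the norm and Lipschitz constant of $\nabla p$ on $K$. Put $d=L^{-4}$ and $\kappa=\ell^2/d^4$. Let $V_1,\dots,V_N$ be independent solutions of

$$dV_l=-\kappa V_l\,dx+\sqrt{2\lambda\gamma}\,dB_l,$$

where $B_l$ is a Brownian motion and $V_l(0)$ is uniform on the ball of radius $1/n$. Let

$$\tau=\inf\{x:\max_l|V_l(x)|\ge d^2\}\wedge1.$$

A union bound over intervals of length $1/\kappa$ gives $\mathrm P(\tau<1)\le CN\kappa e^{-c\ell^2}\to0$.

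Define adapted processes by

$$\xi_l=\theta_l+V_l+A_lw,\qquad m(x)=\frac1N\sum_lp(\xi_l(x))-\mu_xp,\qquad w'=-\frac mh\mathbf 1_{\{x<\tau\}},\quad w(0)=0.$$

While $x\le\tau$ and $|w|\le d$, we have $|\xi_l-\theta_l|\le2Ld\le1$, so $\xi_l\in K$. Taylor's formula and (5.4) then give

$$|m-w|\le|m^0|+Ld^2+2L^3d^2\le d/2.$$

Thus $\langle w,w'\rangle<0$ whenever $|w|=d$ before $\tau$. The solution therefore exists on $[0,1]$ and satisfies $|w|\le d$.

Up to $\tau$, the matrix $T=N^{-1}\sum_l\nabla p(\xi_l)A_l$ satisfies $\|T-I\|\le2L^3d\le1/2$. Itô's formula gives $dm=(b-Tm/h)\,dx+d\mathcal M$, where

$$b=\frac1N\sum_l\Big\{\nabla p(\xi_l)(\theta_l'+A_l'w-\kappa V_l)+\lambda\gamma\sum_{j=1}^k\partial_j^2p(\xi_l)\Big\}-\frac{d}{dx}\mu_xp.$$

Here $\int_0^\tau|b|^2\lessapprox h^{2\alpha-2}$. The martingale $\mathcal M$ has total quadratic variation $\lessapprox1/N$, because the $B_l$ are independent. Moreover $|m(0)|^2\lessapprox1/N$, and

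$$2\langle m,b-Tm/h\rangle\le-|m|^2/(2h)+2h|b|^2.$$

Applying Itô's formula to $|m|^2$ and taking expectations yields

$$\mathrm E\int_0^\tau|m|^2\lessapprox h/N+h^{2\alpha}=\omega^2.\tag{5.5}$$

Let $\Lambda$ be the law of these $N$ curves. For a suitable factor $n^{o(1)}$, the set

$$E=\Big\{(\xi_1,\dots,\xi_N):\ \xi_l(x)\in K\text{ for all }l,x,\ \int_0^1|m|^2\le n^{o(1)}\omega^2\Big\}$$

has $\Lambda(E)\ge1/2$.

*Step 3: the prior probability of $E$.* Condition on intercepts with $|a_l|\le1$ for $l\le N$, an event of probability at least $e^{-CN}$. Under the conditional prior $\Lambda_0$, we have $\xi_l(0)\sim\mathrm N_k(a_l,\gamma I_k)$ and

$$d\xi_l=\{c_1-\lambda(\xi_l-a_l-c_1x)\}\,dx+\sqrt{2\lambda\gamma}\,dB_l.$$

For a Brownian motion $B$ and an adapted square-integrable $v$, the law of $B+\int v$ has Kullback–Leibler divergence at most $\frac12\mathrm E\int|v|^2$ from Wiener measure (Lehec, 2013, Proposition 1).

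Our curves have the same diffusion coefficient as the prior, and drift $\theta_l'+A_l'w-\kappa V_l+A_lw'$. Their initial values contribute at most $CN\ell$ to the divergence. The chain rule, data processing, (5.4) and (5.5) give

$$\mathrm{KL}(\Lambda,\Lambda_0)\lessapprox Nh^{2\alpha-2}+Nh^{-2}\,\mathrm E\int_0^\tau|m|^2\lessapprox N\omega^2/h^2.$$

Since $\Lambda_0(E)\ge\exp\{-(\mathrm{KL}(\Lambda,\Lambda_0)+\log2)/\Lambda(E)\}$, we obtain $-\log\Pi(E)\lessapprox N\omega^2/h^2$.

*Step 4: from moments to densities.* We use moment matching as in Ghosal and van der Vaart (2001), in the chi-square form of Wu and Yang (2020). Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Take curves in $E$ and put $\hat G_x=N^{-1}\sum_l\delta_{\xi_l(x)}$. Let $a$ be the mean of $\mu_x$, let $\sigma\ge c$, and set $z=4k\rho^2/\sigma^2=O(\sqrt\ell)$. Jensen's inequality gives $\phi_\sigma*\mu_x\ge e^{-z/2}\phi_\sigma(\cdot-a)$.

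For a multi-index $j$, put $D_j=\int(\theta-a)^j\,d(\hat G_x-\mu_x)(\theta)$. By orthonormality, $|D_j|\le(2\rho)^{|j|}|m(x)|$ for $|j|\le D$. For every $j$, $|D_j|\le2(2\rho)^{|j|}$. Expanding the identity

$$\int\frac{\phi_\sigma(y-\theta)\phi_\sigma(y-\tilde\theta)}{\phi_\sigma(y-a)}\,dy=e^{\langle\theta-a,\tilde\theta-a\rangle/\sigma^2}$$

and bounding $d_H^2$ by the chi-square divergence, we get

$$d_H^2(\phi_\sigma*\hat G_x,\phi_\sigma*\mu_x)\le e^{z/2}\sum_j\frac{D_j^2}{\sigma^{2|j|}j!}\le e^{3z/2}\Big(|m(x)|^2+\frac{4z^D}{D!}\Big)\lessapprox|m(x)|^2+n^{-3}.$$

Let $H_s$ be the image of $H^\star$ under $(\eta,\sigma)\mapsto(\eta,\sqrt{\sigma^2-s^2})$. By joint convexity of $d_H^2$, the same bound holds with $\psi_{H_s}$ in place of $\phi_\sigma$.

We have $\psi_{H_s}*\phi_s=\psi_{H^\star}$, and the conditioning of $Z$ changes its law by $O(n^{-4})$ in total variation. Convexity again gives

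$$d_H^2(\psi_{H_s}*\mu_x,f^\star(\cdot|x))\le Cn^{-4}+C\int|\xi^h(x)-\xi(x)|^2\,dG^\star(\xi).$$

Consequently, on $E$,

$$\int_0^1d_H^2(\psi_{H_s}*\hat G_x,f^\star(\cdot|x))\,q(x)\,dx\lessapprox\omega^2.$$

*Step 5: the weights and the kernel.* For any probability vector $(w_1,\dots,w_{N'})$ with $N'\le n$,

$$\Pi\Big\{\sum_{l\le N'}|W_l-w_l|\le n^{-2}\Big\}\ge e^{-CN'\ell}.\tag{5.6}$$

To see this, restrict the precision to a compact subset of $(0,\infty)$ and require each of the first $N'$ beta variables to be within $n^{-4}$ of its target. Each requirement has probability at least $n^{-C}$. The same bound holds for the weights of $H$.

Cover the support of $H_s$ by $O(n^{1/4})$ cells of side $n^{-1/(4k+4)}$. In each cell, Carathéodory's theorem matches the moments of $H_s$ up to order $8k+8$ using a bounded number of atoms. The map $(\eta,\sigma)\mapsto\phi_\sigma(\cdot-\eta)$ is smooth into $L_1$. By Taylor's formula, the resulting mixture is within $Cn^{-2}$ of $\psi_{H_s}$ in $L_1$.

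Require the first atoms of $H$ to be within $n^{-2}$ of these atoms, and their weights to match as in (5.6). This has probability at least $\exp(-Cn^{1/4}\ell)$. Intersect this event with $E$ and with (5.6) for $w_l=1/N$, and call the result $B_n$. Then

$$-\log\Pi(B_n)\lessapprox N\omega^2/h^2,\qquad\sup_{f\in B_n}d_H^2(qf,qf^\star)\le\bar\omega^2,$$

for some $\bar\omega$ with $\omega\le\bar\omega\lessapprox\omega$.

*Step 6: the marginal likelihood.* Take $S=\{|y|\le C\sqrt\ell\}$ with $P^\star(S^c)\le n^{-3}$. On $B_n$, at least half of the weight lies on curves in $K$, and at least half of $H$ lies in a fixed compact set. Hence $t=f/f^\star\ge e^{-1/\nu}$ on $S$, where $\nu=c/\ell$.

For $t\ge e^{-1/\nu}$,

$$t^{-\nu}\le1-\nu(t-1)+C(\sqrt t-1)^2$$

with an absolute constant. This follows from Taylor's formula on $[1/4,4]$ and directly outside that interval. Since $P_f(S^c)\le2n^{-3}+2\bar\omega^2$, we get $\mathrm E^\star[t^{-\nu}\mathbf 1_S]\le1+C\bar\omega^2$.

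By Jensen's inequality,

$$\mathrm E^\star\big[(Z_n/\Pi(B_n))^{-\nu}\mathbf 1\{Y_1,\dots,Y_n\in S\}\big]\le e^{Cn\bar\omega^2}.$$

Thus $Z_n\ge\Pi(B_n)\exp\{-(C+1)n\bar\omega^2/\nu\}$ except with probability $e^{-n\bar\omega^2}+n^{-2}$. The Borel–Cantelli lemma and (5.2) finish the proof. ∎

### Proof of Lemma 2

It suffices to prove the assertion with $7\epsilon$ in place of $\epsilon$, assuming $\beta+4\epsilon<1/2$. Put $T=n^{\beta+2\epsilon}$ and $J=2\lceil n^{\beta+4\epsilon}\rceil$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$, containing $n_1,\dots,n_J$ covariates.

Let $\Omega_n$ be the event that $Z_n\ge\exp(-n^{\beta+\epsilon})$ and $\min_jn_j\ge q_-n/(2J)$. By Lemma 1 and Chernoff's bound, $\Omega_n$ holds eventually a.s.

Call sets $B_n$ *negligible* if $\mathrm E^\star[\Pi_n(B_n)\mathbf 1_{\Omega_n}]\le e^{-n^c}$. Their posterior probabilities then tend to zero a.s. By (5.1), it is enough that their prior probability, or both error probabilities of a test against them, be at most $n^Ce^{-cT}$. We condition on covariates satisfying the bound on the $n_j$.

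*Step 1: preliminary bounds.* Let $\|\cdot\|_{1/3}$ be the supremum norm plus the $1/3$-Hölder seminorm. Outside a negligible set,

$$\sum_lW_l\|\xi_l\|_{1/3}\le n,\qquad H(\sigma^2<1/T)\le\frac1n,\qquad\int_{|y|>2n^2}\psi_H\le n^{-1/2}.\tag{5.7}$$

The first bound fails with prior probability at most $e^{-n}\mathrm Ee^{\|\xi_1\|_{1/3}}\le Ce^{-n}$, by Jensen's inequality and Fernique's theorem. The second fails with probability at most $Cne^{-cT}$, by Markov's inequality and the inverse gamma tail.

If the first holds and the third fails, then $P_x(|Y|>n^2)\ge n^{-1/2}/2$ for all $x$. The test $\mathbf 1\{\max_i|Y_i|>n^2\}$ then has both errors at most $e^{-c\sqrt n}$.

Consider the conditional characteristic function

$$S_t(x)=\hat\psi_H(t)\sum_lW_le^{\mathrm i\langle t,\xi_l(x)\rangle}.$$

We show that for each $t$, outside a set that is negligible uniformly in $t$, the following hold for all $x,x'$:

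$$|S_t(x)-S_t^\star(x)|\le\frac{CJ}{\sqrt n},\qquad|S_t(x)-S_t(x')|\le\frac{CJ}{\sqrt n}(J|x-x'|)^{1/2}+\frac Cn.\tag{5.8}$$

If $|t|^2>n^\epsilon T$, then (5.7) gives $|S_t|\le2/n$, and also $|S_t^\star|\le1/n$. So we may assume $|t|^2/J\le n^{-\epsilon}$. Put

$$v=|t|\,|\hat\psi_H(t)|\Big(\sum_lW_l^2\Big)^{1/2}.$$

This number does not depend on $x$. We bound it from the fit over the whole interval, and then use it to control the oscillation at every point.

*Step 2: the global fit.* We test with a linear estimator, in the manner of Giné and Nickl (2011). Set

$$b_j(f)=\frac1{n_j}\sum_{X_i\in I_j}S_t(X_i),\qquad\hat b_j=\frac1{n_j}\sum_{X_i\in I_j}e^{\mathrm i\langle t,Y_i\rangle}.$$

Under any $f$, the variables $\sqrt{n_j}(\hat b_j-b_j(f))$ are independent and uniformly sub-Gaussian. Hence $\sum_jn_j|\hat b_j-b_j(f)|^2\le C_0J$ with probability at least $1-e^{-J}$, for an absolute constant $C_0$.

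Reject when this inequality fails for $f^\star$. Both errors are at most $e^{-J}$ against $\{\sum_jn_j|b_j(f)-b_j(f^\star)|^2>4C_0J\}$. Outside a negligible set, therefore,

$$\sum_j|b_j(f)-b_j(f^\star)|^2\le CJ^2/n.\tag{5.9}$$

*Step 3: a bound on $v$.* We claim that, with prior probability at least $1-Ce^{-cJ}$,

$$\sum_j|b_j(f)-b_j(f^\star)|^2\ge cv^2.\tag{5.10}$$

Condition on $W$, $H$ and the intercepts. For even $j$, put $x_j=(j-2)/J$, and let $\mathcal G_j$ be generated by all $U_l(x)$ with $x\le x_j$. For $X_i\in I_j$, the Markov property gives $\langle t,\xi_l(X_i)\rangle=\vartheta_{li}+g_{li}$, where

$$\vartheta_{li}=\langle t,\,a_l+c_1X_i+e^{-\lambda(X_i-x_j)}U_l(x_j)\rangle.$$

The $g_{li}$ are centered Gaussian, independent of $\mathcal G_j$ and independent for different $l$. Their covariances are

$$\mathrm{Cov}(g_{li},g_{li'})=\gamma|t|^2e^{-\lambda|X_i-X_{i'}|}\big(1-e^{-2\lambda(X_i\wedge X_{i'}-x_j)}\big)\asymp|t|^2/J.$$

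Write $b_j(f)=\hat\psi_H(t)\sum_lW_l\chi_l$, where $\chi_l$ is the average of $e^{\mathrm i(\vartheta_{li}+g_{li})}$ over $X_i\in I_j$. Given $\mathcal G_j$, each $\chi_l$ has centered $L_4$ norm at most $C|t|/\sqrt J$.

Suppose $|U_l(x_j)|\le\sqrt J$. Then all $\vartheta_{li}$ are within $C|t|/\sqrt J=o(1)$ of a common value $\vartheta$. Up to a $\mathcal G_j$-measurable term,

$$\chi_l=\mathrm ie^{\mathrm i\vartheta}\frac1{n_j}\sum_{X_i\in I_j}g_{li}+\text{a remainder of $L_2$ norm }o(|t|/\sqrt J).$$

The conditional variance of such a $\chi_l$ is therefore at least $c|t|^2/J$.

Let $E_j\in\mathcal G_j$ be the event that these indices $l$ carry at least half of $\sum_lW_l^2$. On $E_j$, the conditional variance of $b_j(f)$ is at least $cv^2/J$, and its centered fourth moment is at most $Cv^4/J^2$. The conditional fourth moment of $|b_j(f)-b_j(f^\star)|$ is then at most a constant times the square of its second moment. The Paley–Zygmund inequality gives

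$$\Pi\{|b_j(f)-b_j(f^\star)|^2\ge cv^2/J\mid\mathcal G_j\}\ge c\quad\text{on }E_j.$$

The indicator that this event occurs or $E_j$ fails is $\mathcal G_{j+2}$-measurable and has conditional mean at least $c$. By Azuma's inequality, these indicators sum to at least $cJ$ except with probability $e^{-cJ}$.

By Markov's inequality applied to $\sum_lW_l^2\mathbf 1\{\|U_l\|_\infty>\sqrt J\}$, some $E_j$ fails with probability at most $2\Pi(\|U_1\|_\infty>\sqrt J)\le Ce^{-cJ}$. This proves (5.10). Combined with (5.9), it gives $v\le CJ/\sqrt n$ outside a negligible set.

*Step 4: the local oscillation.* Now condition only on $W$ and $H$. The mean of $S_t(x)-S_t(x')$ has modulus at most

$$|t||c_1|e^{-\gamma|t|^2/2}|x-x'|\le C|x-x'|.$$

The variables $e^{\mathrm i\langle t,\xi_l(x)\rangle}-e^{\mathrm i\langle t,\xi_l(x')\rangle}$ are independent, with sub-Gaussian norms at most $C|t||x-x'|^{1/2}$. Hence, except with probability $Ce^{-cJ}$,

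$$|S_t(x)-S_t(x')|\le C|x-x'|+v(J|x-x'|)^{1/2}.$$

Take a union bound over a grid of mesh $n^{-9}$. By (5.7), rounding to this grid changes $S_t$ by at most $1/n$. Since $J^{3/2}\ge\sqrt n$, Step 3 gives the second bound in (5.8).

The function $|t||\hat\psi_{H^\star}(t)|$ is bounded. By (3.2), $S_t^\star$ thus varies over each $I_j$ by at most $CJ^{1/2-\alpha}\le CJ/\sqrt n$. The bound just proved gives the same for $S_t$. Finally, (5.9) gives $\max_j|b_j(f)-b_j(f^\star)|\le CJ/\sqrt n$. The first bound in (5.8) follows.

*Step 5: the rank functions.* Let $\nu_n$ be the law of $t=se$, where $e$ is uniform on the unit sphere and, independently, $\log s$ is uniform on $[-3\ell,2\ell]$. By Fubini's theorem and Markov's inequality, outside one negligible set the frequencies violating (5.8) have $\nu_n$-measure at most $1/n$.

Rotational symmetry gives $y/|y|=c_k\mathrm E[e\,\mathrm{sign}\langle e,y\rangle]$. The difference

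$$\mathrm{sign}(z)-\frac2\pi\int_{n^{-3}}^{n^2}\frac{\sin(sz)}s\,ds$$

is bounded for all $z$, and is $O(1/n)$ for $1/n\le|z|\le4n^2$.

Under (5.7), every $P_x$ gives mass at most $2n^{-1/2}$ to $\{|y|>3n^2\}$ and to each slab of width $2/n$. So does every $P_x^\star$. For any two laws $P,P'$ with these properties, with characteristic functions $\hat P,\hat P'$, it follows that

$$\sup_{|\theta|\le n}|R_P(\theta)-R_{P'}(\theta)|\le C\ell\int|\hat P-\hat P'|\,d\nu_n+Cn^{-1/2}.$$

Inserting (5.8) and $J\asymp n^{\beta+4\epsilon}$ proves both assertions. ∎

The following auxiliary lemma passes from rank functions to quantiles.

**Lemma 3.** *Let $f^\star$ have the form (3.1), and let $\bar u<1$. The following hold uniformly in $x,x'$.*

*(a) For some $L_0$, the function $R_x^\star$ is $L_0$-Lipschitz, and $\|R_x^\star-R_{x'}^\star\|_\infty\le L_0\int|\xi(x)-\xi(x')|\,dG^\star$.*

*(b) The function $Q_x^\star$ is bounded and Lipschitz on $\{|u|\le\bar u\}$.*

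*(c) There is a closed ball $\mathcal B$ such that, for small $\kappa$ and every $P$ with a positive density, either of the conditions*

$$\sup_{\mathcal B}|R_P-R_x^\star|\le\kappa,\qquad\sup_{\mathcal B}|M_P-M_x^\star|\le\kappa^2$$

*implies $\sup_{|u|\le\bar u}|Q_P(u)-Q_x^\star(u)|\le C\kappa$.*

*Proof.* The rank function of $\phi_\sigma$ is the convolution of a bounded function with $\phi_\sigma$, so it is $C/\sigma$-Lipschitz. Since $R_x^\star$ is a mixture of translates of such functions, (a) follows.

The first moments of $P_x^\star$ are bounded, so $M_x^\star(\theta)-\langle u,\theta\rangle\ge(1-\bar u)|\theta|-C$. The quantiles are therefore bounded. Choose $\mathcal B$ to contain their unit neighborhoods.

The Hessian of $M_x^\star$ is $2f^\star(\theta|x)$ for $k=1$. For $k\ge2$ it is

$$\int\frac1{|\theta-y|}\Big(I_k-\frac{(\theta-y)(\theta-y)^T}{|\theta-y|^2}\Big)f^\star(y|x)\,dy.$$

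As $f^\star$ is bounded below on compact sets, the Hessian is at least $cI_k$ on $\mathcal B$. This gives (b).

On the sphere of radius $A\kappa$ around $Q_x^\star(u)$, the function $M_x^\star-\langle u,\cdot\rangle$ exceeds its value at the center by at least $cA^2\kappa^2/2$. The corresponding increment of $M_P-M_x^\star$ has modulus at most $A\kappa^2$ under the first condition and $2\kappa^2$ under the second. For a large constant $A$, convexity places $Q_P(u)$ inside the sphere. ∎

### Proof of Theorem 1

The function $R_{\delta;x}$ is an average of $R_{x'}$ over $|x'-x|\le\delta$. Apply (4.1) with $\epsilon/2$, together with Lemma 3(a) and (3.2). With posterior probability tending to one a.s.,

$$\sup_x\sup_{\mathcal B}|R_{\delta_n;x}-R_x^\star|\le n^{-r+\epsilon/2}+C\delta_n^{\alpha-1/2}.$$

We may assume $\epsilon<r$, and Lemma 3(c) completes the proof. ∎

### Proof of Theorem 2

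Regularity follows by scaling, because $\int_{\mathbb R}(|z+1|^{\alpha-1/2}-|z|^{\alpha-1/2})^2\,dz<\infty$ for $1/2<\alpha<1$. The upper bound is Theorem 1.

For the lower bound, assume $\epsilon<1/2$, and put $x_0=1/2$ and $x_n=x_0+n^{-\beta-\epsilon}$. The true medians at these points are at distance $g_n=n^{-r-\epsilon(\alpha-1/2)}$.

Apply (4.2) with an exponent $\epsilon'<\epsilon(1-\alpha)$. With posterior probability tending to one a.s.,

$$\sup_{|\theta|\le n}|R_{x_n}(\theta)-R_{x_0}(\theta)|\le n^{-r+\epsilon'-\epsilon/2}+Cn^{-1/2}=o(g_n).$$

If $\Delta_0>1$, the lower bound holds. Otherwise $\theta=Q_{x_n}(0)$ is bounded, and $u=R_{x_0}(\theta)$ satisfies $|u|=o(g_n)$. Since $\theta=Q_{x_0}(u)$,

$$g_n\le|Q^\star_{x_n}(0)-Q_{x_n}(0)|+|Q_{x_0}(u)-Q^\star_{x_0}(u)|+|Q^\star_{x_0}(u)-Q^\star_{x_0}(0)|\le2\Delta_0+o(g_n).$$

Hence $\Delta_0\ge g_n/3\ge n^{-r-\epsilon}$. ∎

### Proof of Theorem 3

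Write $\delta=\delta_n$ and fix a small $\kappa>0$. For $\theta\in\mathcal B$, an unbiased estimator of $M_{\delta;x}(\theta)$ is

$$\frac{\sum_i(|Y_i-\theta|-|Y_i|)\mathbf 1\{|X_i-x|\le\delta\}}{n\,\mathrm P(|X-x|\le\delta)}.$$

Under any $f$, Bernstein's inequality bounds the probability of an error larger than $\kappa^2/8$ by $2e^{-cn\delta}$.

Uniformly in $f$, the function $M_{\delta;x}(\theta)$ is $1$-Lipschitz in $\theta$ and $C/\delta$-Lipschitz in $x$. A union bound over a net of polynomial size therefore gives a test against

$$\Big\{f:\ \sup_x\sup_{\mathcal B}|M_{\delta;x}-M^\star_{\delta;x}|>\kappa^2/2\Big\}$$

with both errors at most $n^Ce^{-cn\delta}$.

Here $n\delta\ge n^{\beta+\epsilon}$. By (5.1) and Lemma 1 with $\epsilon/2$, the posterior probability of this set tends to zero a.s. The support of $G^\star$ is equicontinuous, so $\sup_x\sup_{\mathcal B}|M^\star_{\delta;x}-M^\star_x|\to0$. Lemma 3(c) gives $\Delta_\delta\le C\kappa$, and $\kappa$ was arbitrary. ∎

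### Proof of Theorem 4

On $[0,1/2]$, the truth will move its mass between two distant points in $K$ small portions. Following this motion at every $x$ requires all weights to be small. On $[1/2,1]$, the truth will follow a rough curve, and this makes the posterior retain a large weight.

Let $K=2^m$. The parameters $m$, $D$, $L\ge1$ and $j_0\ge1$ will be chosen large, in that order. In this proof, $c$ and $C$ depend on none of them, and $C'$ may depend on $m$ and $D$ only. Define

$$\zeta_i(x)=\begin{cases}D\min\{1,(2Kx-i+1)_+\}\,e_1,&x\le1/2,\\ (D+z(x))\,e_1,&x\ge1/2,\end{cases}\qquad z(x)=L\sum_{j\ge j_0}2^{-j/2}\sin(2^{j+1}\pi x).$$

We have $z(1/2)=0$. Splitting the series at $2^j=1/|x-x'|$ gives $|z(x)-z(x')|\le CL|x-x'|^{1/2}$. We take $j_0$ so large that $\|z\|_\infty$ is below a small absolute constant.

We use three standard facts about the Gaussian process $\xi_1$; see Chapter 11 and Appendix I of Ghosal and van der Vaart (2017).

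- Its Cameron–Martin norm is equivalent to $\|g\|_\infty+\|g'\|_2$.
- For $0<s\le1$, the small-ball bound and the Cameron–Martin formula give $\Pi(\|\xi_1-g\|_\infty\le s)\ge\exp\{-C(s^{-2}+\|g\|_\infty^2+\|g'\|_2^2)\}$.
- If a continuous seminorm is at most $s$ times the Cameron–Martin norm, then its centered value at $\xi_1$ is sub-Gaussian with variance parameter $s^2$.

*Step 1: the marginal likelihood.* Allowing jumps, the truth can be represented with only $m+1$ curves. Take the weights $w_0=1/K$ and $w_l=2^{l-1}/K$ for $1\le l\le m$.

On $[(i-1)/(2K),i/(2K))$, let $\theta_0=\zeta_i$. On the same interval, let $\theta_l$ be $De_1$ times the coefficient of $2^{l-1}$ in the binary expansion of $i-1$. On $[1/2,1]$, let every $\theta_l$ equal $(D+z)e_1$. Then

$$f^\star(y|x)=\sum_{l=0}^mw_l\,\phi_1(y-\theta_l(x)).$$

Obtain $\tilde\theta_l$ by bridging each jump linearly over an interval of length $n^{-1/2}$ and deleting the terms of $z$ with $2^j>\sqrt n$. Then $\|\tilde\theta_l'\|_2^2\le(CL^2+C')\sqrt n$. Outside a set of length $K/\sqrt n$, we also have $|\tilde\theta_l-\theta_l|\le CLn^{-1/4}$.

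Let $B_n$ be the event on which all of the following hold:

- $\|\xi_{l+1}-\tilde\theta_l\|_\infty\le n^{-1/4}$ and $|W_{l+1}-w_l|\le n^{-2}$ for $0\le l\le m$;
- the first atom $(\eta,\sigma)$ of $H$ is within $1/n$ of $(0,1)$ and has weight at least $1-1/n$.

The small-ball bound and (5.6) give $\Pi(B_n)\ge\exp\{-(CmL^2+C')\sqrt n\}$.

For $f\in B_n$, convexity of $(a,b)\mapsto a^2/b$ and a Gaussian integral give

$$\int\frac{f^\star(y|x)^2}{f(y|x)}\,dy\le\Big(1+\frac{C'}n\Big)\max_l\exp\{2|\theta_l(x)-\xi_{l+1}(x)-\eta|^2\}.$$

The right side is at most $C'$ on the exceptional set and at most $1+CL^2/\sqrt n$ elsewhere. Hence $\mathrm E^\star(f^\star/f)\le1+(CL^2+C')/\sqrt n$.

Jensen's inequality now bounds $\mathrm E^\star[\Pi(B_n)/Z_n]$ by $\exp\{(CL^2+C')\sqrt n\}$. By Markov's inequality and the Borel–Cantelli lemma, eventually a.s.,

$$Z_n\ge\exp\{-(C_2mL^2+C')\sqrt n\},\tag{5.11}$$

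where $C_2$ does not depend on the four parameters.

*Step 2: some weight is large.* Choose a dyadic $h$ with $\sqrt{K/n}\le h<2\sqrt{K/n}$, and put

$$F(f)=\int_{1/2}^1\sin(2\pi x/h)\int\sin(y_1-D)f(y|x)\,dy\,dx,$$

$$\|g\|_{(h)}=\int_{1/2}^{1-h/2}|g(x+h/2)-g(x)|\,dx.$$

Pairing half-periods shows that $|\int_{1/2}^1g(x)\sin(2\pi x/h)\,dx|\le\|g\|_{(h)}$. The function $\sin z-z$ has $1/2$-Hölder constant at most $CL\|z\|_\infty^2$. Orthogonality therefore gives

$$F(f^\star)\ge e^{-1/2}L\sqrt h\,\big(1/4-C\|z\|_\infty^2\big)\ge L\sqrt h/8.$$

For every $H$, the map $\theta\mapsto\int\sin(y_1-D)\psi_H(y-\theta)\,dy$ is $1$-Lipschitz. Hence $F(f)\le\sum_lW_l\|\xi_l\|_{(h)}$.

We have $\mathrm E\|\xi_l\|_{(h)}\le C\sqrt h$ and $\|g\|_{(h)}\le h\|g'\|_2$. Given $W$, the centered sum is thus sub-Gaussian with variance parameter $Ch^2\sum_lW_l^2$. If $L$ exceeds a fixed constant,

$$\Pi\{\max_lW_l\le12/K,\ F(f)\ge L\sqrt h/16\}\le e^{-cL^2K/h}.$$

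On the other hand, $F(f)$ is the mean of the bounded variable

$$\sin(2\pi X/h)\sin(\langle Y,e_1\rangle-D)\mathbf 1\{X\ge1/2\}/q(X).$$

Hoeffding's inequality gives a test against $\{F(f)<L\sqrt h/16\}$ with both errors at most $e^{-cnL^2h}$.

Both exponents are at least $c_2L^2\sqrt{Kn}$, with $c_2$ independent of the four parameters. Choose $m$ so that $c_22^{m/2}>C_2m+1$. After $D$ is fixed in Step 3, choose $L$ so that also $L^2>C'+1$, with $C'$ from (5.11). Then (5.1) gives

$$\Pi_n\{\max_lW_l>12/K\}\to1\quad a.s.$$

At most $K$ atoms have weight above $12/K$. For $\delta_n>0$, the prior probability that one of them oscillates by more than one over an interval of length $\delta_n$ is at most $CKe^{-c/\delta_n}$. Since $\sqrt n\,\delta_n\to0$, (5.1) and (5.11) exclude this event. With posterior probability tending to one a.s., there is therefore an $l$ such that

$$W_l>12/K,\qquad\sup_{|x-x'|\le\delta_n}|\xi_l(x)-\xi_l(x')|\le1.\tag{5.12}$$

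*Step 3: a large weight forces a quantile error.* Define

$$\Psi(y)=\frac12\Big\langle\frac{e_1-y}{|e_1-y|}+\frac{e_1+y}{|e_1+y|},\,e_1\Big\rangle.$$

This function takes values in $[0,1]$, tends to one at the origin, and vanishes at infinity. For any $b\in\mathbb R^k$ and $\rho>0$,

$$\int\Psi\Big(\frac{y-b}\rho\Big)\,dP(y)=\frac12\langle R_P(b+\rho e_1)-R_P(b-\rho e_1),e_1\rangle.\tag{5.13}$$

Fix $A>1$ such that $\Psi\ge1/2$ on $\{|y|\le1/A\}$ and $\Psi\le1/2$ on $\{|y|\ge A\}$. For a standard normal vector $Z$, choose $\rho$ with $\mathrm E\Psi(Z/\rho)\ge1-1/K$. Put $\rho_1=A\rho+1$ and $\rho_2=A(\rho_1+1)$. Choose $D>4\rho_1$ so large that

$$\mathrm E\Psi((Z-b)/\rho_2)\le1/K\quad\text{whenever }|b|\ge D/2.$$

This choice depends only on $K$ and $k$.

Let $\mathcal B$ be a closed ball containing $\{|\theta|\le D+\rho_2\}$ and the unit neighborhoods of all true medians. By compactness, $u_1=\sup_x\sup_{\mathcal B}|R_x^\star|<1$. Take $\bar u\in(u_1,1)$ and $\kappa\in(0,1)$ with $L_0\kappa<\min\{1/K,\bar u-u_1\}$.

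Write $\delta=\delta_n$, and suppose that $\Delta_\delta(f)\le\kappa$ and (5.12) both hold. We first show that

$$\sup_x\sup_{\mathcal B}|R_{\delta;x}-R_x^\star|\le1/K.\tag{5.14}$$

Fix $x$, and consider those $\theta\in\mathcal B$ for which $u=R_{\delta;x}(\theta)$ satisfies $|u|\le\bar u$. For such a point, $\theta=Q_{\delta;x}(u)$, so

$$|R_x^\star(\theta)-u|=|R_x^\star(\theta)-R_x^\star(Q_x^\star(u))|\le L_0\kappa.$$

In particular $|u|<\bar u$. The set of these points is thus both closed and relatively open in $\mathcal B$. It contains $Q_{\delta;x}(0)$, so it equals $\mathcal B$. This proves (5.14).

By (5.13) and (5.14), $\int\Psi(y/\rho)\,dP_{\delta;0}\ge1-2/K$, and hence $P_{\delta;0}(|y|>A\rho)\le4/K$. In view of (5.12), $\psi_H$ gives mass more than $1/2$ to the ball of radius $\rho_1$ around $-\xi_l(0)$.

The same argument at $x=1/2$ applies to the ball of radius $\rho_1$ around $De_1-\xi_l(1/2)$. The two balls must intersect, so

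$$|\xi_l(1/2)-\xi_l(0)|\ge D-2\rho_1>D/2.$$

By continuity, there is an $x\le1/2$ at which $b=\xi_l(x)-\xi_l(0)$ has norm $D/2$. At this $x$, the law $P_{\delta;x}$ gives mass at least $W_l/2$ to the ball of radius $\rho_1+1$ around $b$. Therefore

$$\int\Psi((y-b)/\rho_2)\,dP_{\delta;x}\ge W_l/4>3/K.$$

All but at most one of the $K$ true components at $x$ are centered at $0$ or $De_1$, and both points are at distance at least $D/2$ from $b$. The same integral under $P_x^\star$ is therefore at most $2/K$. This contradicts (5.13) and (5.14). Hence (5.12) implies $\Delta_\delta(f)>\kappa$. ∎
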